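# Universality of Penalty-Proximal Methods in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classes of solvable finite-dimensional convex programs given by a first-order oracle. The class is assumed to be analytic (for instance, Borel) and stable under a smooth change of objective involving one more variable. Suppose that some method, possibly using coin tosses, converges to an optimal solution with probability greater than 1/2 on each program of the class. Then, the penalty-proximal method converges on the whole class, with a deterministic rule for the penalty parameter. This happens exactly when the optimal value can be approximated with an error bound that is eventually correct. The constant 1/2 is sharp. In general, the rule is nonconstructive, and its cost is not bounded. We also characterize the analytic families of decay rates of the penalty gap that allow a convergent method. Finally, we obtain a convergent rule for all solvable programs with faithfully convex constraints, without constraint qualification or compactness.

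**Key Words.** Convex programming, penalty methods, proximal methods, constraint qualifications, oracles, piecewise continuity.

## 1. Introduction

Let $f,g_1,\dots,g_r$ be real-valued convex functions on $\mathbb R^N$, and consider the program

$$(\mathrm P)\qquad \alpha=\inf(f(x)\mid x\in C),\qquad C=\{x: g_i(x)\le 0,\ i=1,\dots,r\}.$$

Its optimal set $S$ is supposed nonempty throughout. Set

$$\Phi=\sum_{i=1}^r g_i^+,\qquad F_k=f+k\Phi .$$

The penalty-proximal method of Auslender, Crouzeix, and Fedit (Ref. 1) passes from $x_n$ to a point $y$ such that, with $k=k_n$,

$$F_k(y)+\tfrac12\|y-x_n\|^2\le F_k(x)+\tfrac12\|x-x_n\|^2+\epsilon_n,\qquad \forall x\in\mathbb R^N. \tag{1}$$

When $\epsilon_n>0$, Algorithm A of Ref. 2 finds such a point from finitely many values and subgradients.

The stated aim of Ref. 1 is to use minimal assumptions. For compact $S$, $k_n\uparrow+\infty$, and $\epsilon_n\to0$, the limit points are shown there to be optimal. Convergence of the whole sequence is obtained under a regularity condition, or under a summability condition on the gap between $\alpha$ and the penalized minima. Later work gave other sufficient conditions for related schemes: see Cominetti and Courdurier (Ref. 3), Cabot (Ref. 4), and Attouch, Czarnecki, and Peypouquet (Ref. 5). The recent analysis of Ref. 6 uses Hölderian growth or the Attouch–Czarnecki condition. In the negative direction, Zhang et al. (Ref. 7) show that zero-respecting methods cannot approximate the value of a simple bilevel program in a prescribed number of steps. Their program depends on that number, so their result does not concern convergence.

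These works leave two questions. What is the minimal assumption for convergence? And could a different method converge where the penalty-proximal method cannot? We answer both in the oracle model of Ref. 8.

A *question* is a point $x$. An *answer* consists of the value and one subgradient at $x$ of each of $f,g_1,\dots,g_r$. An *oracle* for (P) assigns an answer to every question.

A *method* knows $N$ and $r$. At each step, it tosses a fair coin and chooses a question and an iterate, as arbitrary functions of the previous answers and of the tosses. It may repeat an iterate, so any finite amount of work between two iterates is allowed. It is *deterministic* if it ignores the tosses. Convergence on a program is always required for every oracle.

An *estimator* for a class of programs is a deterministic procedure which produces numbers $v_1,v_2,\dots$, each after finitely many questions, such that, for each program of the class and each oracle,

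$$|v_m-\alpha|\le 2^{-m},\qquad\text{for all large } m. \tag{2}$$

The index from which (2) holds need not be known.

We fix $r$ and consider classes $\mathcal P=\bigcup_N\mathcal P_N$, where $\mathcal P_N$ is a set of programs on $\mathbb R^N$. Call $\Gamma:\mathbb R^2\to\mathbb R$ *admissible* if it is convex, $C^\infty$, strictly increasing in its first variable, and satisfies $\Gamma(v,t)\to+\infty$ as $|t|\to\infty$, for each $v$. Define

$$(\mathrm P^\Gamma)\qquad \inf(\Gamma(f(x),t)\mid x\in C,\ t\in\mathbb R).$$

This is a convex program on $\mathbb R^{N+1}$, with optimal set $S\times\arg\min\Gamma(\alpha,\cdot)$. Our assumptions are:

(H1) $\mathcal P$ is *stable*: if $\mathrm P\in\mathcal P$ and $\Gamma$ is admissible, then $\mathrm P^\Gamma\in\mathcal P$;

(H2) each $\mathcal P_N$ is *analytic*, that is, empty or a continuous image of $\mathbb N^{\mathbb N}$, for the topology of uniform convergence of the data on compact sets.

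Borel sets and their projections are analytic (Ref. 9, Section 14). Assumption (H1) holds whenever the objective is an arbitrary convex, or $C^\infty$ convex, function and the constraints satisfy a condition that is unaffected by adding a free variable. Slater's condition and error bounds are such conditions. One may also require $S$ to be compact.

The main result, Theorem 2.2, is that, under (H1) and (H2), *the penalty-proximal method, with a suitable rule for $k_n$, converges on the class whenever any method does*. This remains true if the other method only succeeds with probability greater than 1/2. The minimal assumption is the existence of an estimator. The rule is a single comparison with $v_m$. It keeps the parameter bounded when an exact penalty parameter exists, and with exact steps it is finite on linear programs.

Theorem 2.3 shows that 1/2 is sharp. Theorem 2.4 shows that a summability condition like that of Ref. 1 is necessary, for all methods, among hypotheses on the decay of the penalty gap. Theorem 2.5 covers faithfully convex constraints, for which this decay may be arbitrarily slow.

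Several tools come from other fields. Lemma 2.1 is identification by enumeration (Gold, Ref. 10). Lemma 2.2 adapts the arguments on piecewise continuous functions of Jayne and Rogers (Ref. 11) and Solecki (Ref. 12); we prove it in full, since exact answers lead to a nonseparable space. The threshold 1/2 has an analogue in inductive inference (Pitt, Ref. 13). The central new step is the construction of $\Gamma$ in the proof of Theorem 2.2.

## 2. Theoretical Results

Let $\epsilon_n\ge0$ satisfy $\sum\sqrt{\epsilon_n}<+\infty$, and let numbers $v_1,v_2,\dots$ be given.

**Algorithm B.** Start from any $x_0$, with $n=0$, $m=0$, $k=1$.

*Step 1.* Increase $m$ by one, and compute $y$ satisfying (1).

*Step 2.* If

$$f(y)+(k-1)\Phi(y)\ge v_m-2^{-n}, \tag{3}$$

set $x_{n+1}=y$ and $k_n=k$, replace $k$ by $\max(1,k/2)$, and increase $n$ by one. Otherwise, double $k$. Return to Step 1.

We call $\hat k\ge0$ an *exact penalty parameter* if $F_{\hat k}\ge\alpha$ on $\mathbb R^N$.

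**Theorem 2.1.** Suppose that (2) holds. Then:

(i) each $x_n$ is obtained after finitely many trials, and $\{x_n\}$ converges to a point of $S$;

(ii) if $\hat k$ is an exact penalty parameter, then $k_n<2(\hat k+1)$ for large $n$;

(iii) if the data are polyhedral and $\epsilon_n=0$ for all $n$, then $\{x_n\}$ is eventually constant.

**Proof.** (i) Suppose that all trials from some $x_n$ fail, so that $k\to+\infty$. Take $x\in S$ in (1). Since $f$ has an affine minorant, the trial points are bounded and $\Phi(y)\to0$. Hence, $\liminf f(y)\ge\alpha$. As $v_m\to\alpha$, (3) eventually holds, a contradiction.

At each trial, $m>n$. Thus, (2) and (3) give, for large $n$,

$$F_{k_n}(x_{n+1})-\alpha\ge\Phi(x_{n+1})-2^{1-n}. \tag{4}$$

Let $y_n$ minimize $F_{k_n}+\frac12\|\cdot-x_n\|^2$, and let $\bar x\in S$. Strong convexity and (1) give $\|x_{n+1}-y_n\|\le\sqrt{2\epsilon_n}$ and

$$\|y_n-\bar x\|^2+2[F_{k_n}(x_{n+1})-\alpha]\le\|x_n-\bar x\|^2+2\epsilon_n. \tag{5}$$

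Consequently, for large $n$,

$$\|x_{n+1}-\bar x\|\le\|x_n-\bar x\|+\sqrt{2\epsilon_n+2^{2-n}}+\sqrt{2\epsilon_n}.$$

So $\|x_n-\bar x\|$ has a finite limit, which is also that of $\|y_n-\bar x\|$. By (5), $\limsup F_{k_n}(x_{n+1})\le\alpha$. With (4), this yields $\Phi(x_n)\to0$ and $\limsup f(x_n)\le\alpha$. Thus, $\{x_n\}$ has a limit point in $S$. Taking that point as $\bar x$ proves convergence.

(ii) Once (2) holds, every trial with $k\ge\hat k+1$ satisfies (3). Hence, $k$ is halved until $k<2(\hat k+1)$, and this inequality then persists.

(iii) An exact penalty parameter exists by linear programming duality. By (ii), we may assume that $k_n$ takes finitely many values, each infinitely often; let $k_*$ be the least. The vector $x_n-x_{n+1}\in\partial F_{k_n}(x_{n+1})$ tends to 0. A polyhedral function has finitely many subdifferentials, all closed, so $x_{n+1}$ minimizes $F_{k_n}$ for large $n$. Passing to the limit, we see that all these functions have minimum $\alpha$.

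If $k_n>k_*$ for such an $n$, then

$$\alpha=F_{k_n}(x_{n+1})\ge\alpha+(k_n-k_*)\Phi(x_{n+1}).$$

So $x_{n+1}\in S$, and later steps leave it fixed. Otherwise, all later steps use $F_{k_*}$, and again leave $x_{n+1}$ fixed. □

We turn to the construction of estimators. Fix $N$ and a nonempty set $\mathcal P_N$.

An *inquiry* is a deterministic procedure which asks an infinite sequence of distinct questions, including all points of $\mathbb Q^N$. Each question may depend on the earlier answers. The sequence of answers is a *transcript*.

Let $\mathcal A$ be the set of all possible answers, with the discrete topology. Let $X\subset\mathcal A^{\mathbb N}$ be the set of transcripts arising from programs of $\mathcal P_N$, with the product topology. Each $a\in X$ determines its program $\mathrm P_a$, whose value we denote by $\alpha(a)$. We write $a|n$ for the first $n$ terms of $a$, and $[b]$ for the set of sequences beginning with the finite list $b$.

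A subset of $X$ is *small* if it is covered by countably many closed subsets of $X$, on each of which the restriction of $\alpha$ is continuous.

**Lemma 2.1.** If $X$ is small, then $\mathcal P_N$ has an estimator.

**Proof.** Let $X=\bigcup_i X_i$, with $X_i$ as in the definition. After receiving $a|n$, take the least $i$ such that $X_i$ meets $[a|n]$. Let $\underline u_n$ and $\overline u_n$ be the infimum and supremum of $\alpha$ on $X_i\cap[a|n]$.

Since the $X_i$ are closed, this index is, for large $n$, the least $i$ such that $a\in X_i$. Then, $\underline u_n\le\alpha(a)\le\overline u_n$, and both bounds tend to $\alpha(a)$ by continuity. Define $v_m=\overline u_n$, for the first $n\ge m$ such that $\overline u_n-\underline u_n\le2^{-m}$. □

**Lemma 2.2.** Suppose that $\mathcal P_N$ is analytic and $X$ is not small. Suppose also that, for each $\delta>0$, $X$ is a countable union of closed sets on which $\alpha$ has oscillation at most $\delta$.

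Then, there exist a nonempty complete metric space $Z$ and a continuous map $\rho:Z\to X$ with the following properties. Here, a *cell* is a nonempty open set $V\subset Z$, and $K(V)$ is the closure of $\rho(V)$ in $X$.

(i) For each $\delta>0$, every cell contains a cell $V'$ such that $\alpha$ has oscillation at most $\delta$ on $K(V')$.

(ii) For each cell $V$ and each finite set $D\subset\mathbb R$, there exist $a\in K(V)$, with $\alpha(a)\notin D$, and $\eta>0$ such that, for every $n$, some cell $V'\subset V$ satisfies

$$K(V')\subset[a|n],\qquad |\alpha-\alpha(a)|\ge\eta\ \text{ on }K(V'). \tag{6}$$

**Proof.** (a) For a finite list $b$, let $\mathcal P_b$ be the set of programs of $\mathcal P_N$ having a transcript that begins with $b$. Correctness of a given answer is a closed condition on the data, so $\mathcal P_b$ is analytic. When it is nonempty, choose a continuous surjection $\pi_b:\mathbb N^{\mathbb N}\to\mathcal P_b$.

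Set $Y=(\mathbb N^{\mathbb N})^{\mathbb N}$. Let $Z_0$ be the set of pairs $(a,(\nu_n))\in\mathcal A^{\mathbb N}\times Y$ such that every $\mathcal P_{a|n}$ is nonempty and $\pi_{a|n}(\nu_n)$ does not depend on $n$. It is closed, hence completely metrizable. The first projection $\rho$ maps $Z_0$ onto $X$.

(b) Let $\{O_i\}$ be a countable base of $Y$. Let $W$ be the union of those sets $U=Z_0\cap([b]\times O_i)$ for which $\rho(U)$ is small. We claim that $\rho(W)$ is small.

It suffices to treat a fixed $i$ and a fixed length of $b$. Cover each corresponding $\rho(U)$ by closed sets $X_{b,j}\subset[b]$, $j\in\mathbb N$, on which $\alpha$ is continuous. The sets $[b]$ of the given length form an open partition. Hence, $\bigcup_bX_{b,j}$ is closed and $\alpha$ is continuous on it, which proves the claim.

Thus, $Z=Z_0\setminus W$ is closed and nonempty. If a basic set $U$ meets $Z$, then $\rho(U)$ is not small. Since $\rho(U)\subset\rho(U\cap Z)\cup\rho(W)$, neither is $\rho(U\cap Z)$. It follows that, for every cell $V$, the restriction of $\alpha$ to $K(V)$ is not continuous.

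(c) Property (i) follows from Baire's theorem in the given cell, applied to the inverse images of the closed sets in the hypothesis.

(d) Suppose that (ii) fails with $D=\varnothing$. Let $a\in K(V)$ and $\eta>0$. There is a cylinder $O=[a|n]$ with the following property: whenever $V'\subset V$ is a cell and $\rho(V')\subset O$, the set $K(V')$ contains a point where $|\alpha-\alpha(a)|<\eta$.

Take $a'\in O\cap K(V)$, with its corresponding cylinder $O'$. Then, $V\cap\rho^{-1}(O\cap O')$ is a cell. Applying (i) to it, with $\delta=\eta$, gives $|\alpha(a')-\alpha(a)|<3\eta$. So $\alpha$ is continuous on $K(V)$, contrary to (b).

Now apply the case $D=\varnothing$ repeatedly, each time inside a cell $V'$ given by (6). Every point so obtained has the required property relative to $V$, and their values are pairwise distinct. One of these values lies outside $D$. □

We need a family of admissible functions. Let

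$$\chi(u)=0,\ \ u\le0;\qquad \chi(u)=\int_0^ue^{-1/w}\,dw,\ \ u>0.$$

This function is convex and $C^\infty$, and $0\le\chi'\le1$. Set

$$\Delta(v,c)=e^v-e^c(1+v-c).$$

Then, $\Delta(\cdot,c)$ is convex, vanishes at $c$, and increases strictly away from $c$. Fix a sequence $s_1,s_2,\dots$ in $[0,1]$ which takes infinitely many values, each infinitely often. Consider the functions

$$\Gamma(v,t)=e^v+\chi(t-1)+\chi(-t)+\sum_{j\ge1}2^{-j}\gamma_j(v,t), \tag{7}$$

where each $\gamma_j$ is either zero or of the form

$$\gamma_j(v,t)=\chi\big(\delta_j(t-s_j)^2-\Delta(v,c_j)\big),\qquad 0<\delta_j\le1. \tag{8}$$

**Lemma 2.3.** If the $c_j$ are bounded, then (7) is admissible, and the series may be differentiated term by term.

**Proof.** On a compact set, the derivatives of any given order of $\gamma_j$ are bounded uniformly in $j$. This gives the smoothness and the last assertion.

The function $(u,w)\mapsto w+\chi(u-w)$ is convex and nondecreasing in both variables. Hence, $\Delta(v,c_j)+\gamma_j$ is convex, and so is $e^v+\gamma_j$. The derivative of the latter in $v$ is $(1-\chi')e^v+\chi'e^{c_j}>0$. Since $\sum2^{-j}=1$, $\Gamma$ is convex and strictly increasing in $v$. Finally, $\chi(t-1)+\chi(-t)\to+\infty$ as $|t|\to\infty$. □

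**Theorem 2.2.** Let $\mathcal P$ satisfy (H1) and (H2). The following statements are equivalent:

(a) some method converges to an optimal solution with probability greater than 1/2 on each program of $\mathcal P$;

(b) $\mathcal P$ has an estimator;

(c) numbers $v_m$ can be computed deterministically, each from finitely many answers, so that Algorithm B converges to an optimal solution on each program of $\mathcal P$, from every starting point;

(d) some deterministic method converges to the optimal solution of least norm on each program of $\mathcal P$.

**Proof.** Theorem 2.1 shows that (b) implies (c). With $\epsilon_n=4^{-n}$ and Algorithm A in Step 1, Algorithm B is a method, so (c) implies (a). Clearly, (d) implies (a).

Assume (b), and let $x^*$ be the solution of least norm. Use Algorithm A to find $z_m$ minimizing

$$\|x\|^2+m\Phi(x)+m(f(x)-v_m)^+$$

to within $1/m$. The value at $z_m$ is at most $\|x^*\|^2+o(1)$. So $\{z_m\}$ is bounded, and its limit points belong to $S$ and have norm at most $\|x^*\|$. This proves (d).

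It remains to prove that (a) implies (b). Let $M$ be a method as in (a), and fix $N$ with $\mathcal P_N\ne\varnothing$.

(i) *The inquiry.* An oracle for P gives an oracle for $\mathrm P^\Gamma$ by the chain rule. If $\xi$ is the subgradient of $f$ supplied at $x$, the subgradient supplied at $(x,t)$ is

$$\big(\partial_v\Gamma(f(x),t)\,\xi,\ \partial_t\Gamma(f(x),t)\big).$$

We always use this oracle. Denote the iterates of $M$ on $\mathrm P^\Gamma$ by $(x_n,t_n)$.

Let $T(\Gamma,n)$ be the table of the first $n$ steps of $M$, for all $2^n$ outcomes of the tosses. It records the questions, the answers, the iterates, and the values of $f$ at the $x$-components of the questions and iterates. It can be computed by finitely many questions on P.

Call (7) *elementary* if only finitely many $\gamma_j$ are nonzero and their parameters are rational. There are countably many elementary functions. Hence, a single inquiry can compute all their tables one after another, while also visiting $\mathbb Q^N$. It looks up the answer instead of repeating a question.

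Let $X$ be its set of transcripts on $\mathcal P_N$. For elementary $\Gamma$, the table $T(\Gamma,n)$ is a locally constant function of $a\in X$. By Lemma 2.1, it is enough to show that $X$ is small. Suppose that it is not.

(ii) *Application of Lemma 2.2.* Let $\Gamma_0$ be (7) with all $\gamma_j=0$. For a compact interval $I$ with rational endpoints and an integer $m$, consider the set of $a\in X$ such that, on $\mathrm P_a^{\Gamma_0}$,

$$\Pr[f(x_n)\in I]\ge\tfrac12,\qquad\forall n\ge m.$$

This set is closed. By (H1) and (a), $f(x_n)\to\alpha(a)$ with probability greater than 1/2. Therefore, $\alpha\in I$ on this set, and the sets for which $I$ has length at most $\delta$ cover $X$. So Lemma 2.2 applies.

(iii) *Construction of $\Gamma$.* We construct cells $V_1\supset V_2\supset\cdots$, integers $0=n_0<n_1<\cdots$, and elementary functions $\Gamma_j=\Gamma_{j-1}+2^{-j}\gamma_j$, such that:

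(A$_j$) the table $T(\Gamma_{j-1},n_{j-1})$ is the same for all $a\in K(V_j)$;

(B$_j$) $\gamma_i(\alpha(a),t)=0$, for $i<j$, $a\in K(V_j)$, and $t\in[0,1]$.

Choose $V_1$ so that $\alpha$ is bounded on $K(V_1)$. Suppose that $V_j,\Gamma_{j-1},n_{j-1}$ have been found. Let $E_j$ be the finite set of pairs $(f(x),t)$, where $(x,t)$ is a question in the table of (A$_j$). Take $\tau\ge1$ such that $|t|\le\tau$ on $E_j$.

Lemma 2.2(ii) gives $a^j\in K(V_j)$ and $\eta>0$ such that $\alpha_j=\alpha(a^j)$ is not the first coordinate of any pair in $E_j$. Decrease $\eta$ so that $\eta\le1$ and $|v-\alpha_j|\ge\eta$ for all $(v,t)\in E_j$. Choose a small rational $\delta_j\in(0,1]$, and then a rational $c_j$ close to $\alpha_j$, so that

$$|c_j-\alpha_j|<\eta,\qquad \Delta(\alpha_j\pm\eta,c_j)>\delta_j(\tau+1)^2,\qquad \Delta(\alpha_j,c_j)\le\delta_j/j^2. \tag{9}$$

Define $\gamma_j$ by (8). Then,

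$$\gamma_j(v,t)=0,\quad\nabla\gamma_j(v,t)=0,\qquad\text{if }|v-\alpha_j|\ge\eta,\ |t|\le\tau. \tag{10}$$

In particular, $\gamma_j$ changes no answer in the table of (A$_j$), so that

$$T(\Gamma_j,n_{j-1})=T(\Gamma_{j-1},n_{j-1})\qquad\text{on }K(V_j). \tag{11}$$

By (B$_j$), the minimum of $\Gamma_j(\alpha_j,\cdot)$ is $e^{\alpha_j}$, attained at $s_j$. Every minimizer $t$ satisfies $\gamma_j(\alpha_j,t)=0$; hence, $|t-s_j|\le1/j$, by (9). Applying (a) to $\mathrm P_{a^j}^{\Gamma_j}$, we find $n_j>n_{j-1}$ such that

$$\Pr\big[\,|t_{n_j}-s_j|\le2/j\,\big]>\tfrac12. \tag{12}$$

The table $T(\Gamma_j,n_j)$ is constant on some cylinder $X\cap[a^j|n]$. For this $n$, take a cell $V_{j+1}\subset V_j$ satisfying (6) with $a=a^j$. Shrink it so that its closure lies in $V_j$ and its diameter is at most $1/j$. Then, (A$_{j+1}$) holds, and (B$_{j+1}$) follows from (B$_j$), (6), and (10). Moreover, (12) holds on $\mathrm P_a^{\Gamma_j}$ for every $a\in K(V_{j+1})$.

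(iv) *The contradiction.* By completeness, the cells have a common point. Let $a\in X$ be its image under $\rho$, and let $\Gamma=\lim\Gamma_j$. The $c_j$ are bounded, so $\Gamma$ is admissible and $\mathrm P_a^\Gamma\in\mathcal P$.

By (11), the tables $T(\Gamma_j,n_j)$ of $a$ extend one another, so the sets $E_j$ increase. By (10), every $\gamma_i$ with $i>j$ vanishes on $E_{j+1}$, together with its gradient. Hence, $T(\Gamma,n_j)=T(\Gamma_j,n_j)$, and (12) holds on the single program $\mathrm P_a^\Gamma$ for all $j$.

Let $G$ be the event that $\{t_n\}$ converges on this program. By (a), $p=\Pr[G]>1/2$. Fix a value $s$ of the sequence $\{s_j\}$. For each of the infinitely many $j$ with $s_j=s$, the event

$$G\cap\{|t_{n_j}-s|\le2/j\}$$

has probability at least $p-1/2$. So, with probability at least $p-1/2$, infinitely many of these events occur, and then $t_n\to s$. The events $\{t_n\to s\}$ are disjoint, and there are infinitely many of them. This is impossible. □

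**Remark 2.1.** Theorem 2.2 remains true, with the same proof, if all procedures may also ask further questions about the constraints alone. Two conditions are needed. Correctness of each given answer must be a Borel condition on the constraints. Also, a question about the constraints viewed as functions of $(x,t)$ must reduce to finitely many questions about the original constraints. Exact evaluation of the proximal mapping of $k\Phi$ is an example.

We now return to the first-order oracle. The next lemma gives programs on which estimators fail.

**Lemma 2.4.** Consider an estimator for the programs on $\mathbb R^2$ having a unique solution and an exact penalty parameter. There exist positive integers $l_1<l_2<\cdots$ and, for each set $J$ of positive integers, a program $\mathrm P_J$ on $\mathbb R^2$ with the following properties:

(i) its objective is $f(y,z)=y$, its solution is unique, and its value is $\alpha_J=-\frac13+\sum_{j\in J}4^{-j}$;

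(ii) for every integer $k\ge1$, $F_k\ge\alpha_J-\sum_{j\in J,\ l_j>k}4^{-j}$;

(iii) if $J$ is infinite, the estimator violates (2) on $\mathrm P_J$.

**Proof.** Let $\beta=\{\beta_n\}$ be a nondecreasing sequence of rationals in $[-1,0]$. Let $\theta\in[0,1]$ and $\theta_n=2^{-n}\lfloor2^n\theta\rfloor$. Take the constraint

$$g(y,z)=\sup_{n\ge1}\frac1n\max\{0,\ \beta_n-y,\ |z-\theta_n|-2^{-n}\}, \tag{13}$$

the other constraints being equal to $-1$. Then,

$$C=[\lim\beta_n,+\infty)\times\{\theta\},\qquad F_k\ge\beta_k.$$

Let the oracle supply the subgradient of least norm.

At a point with $z\ne\theta$, some term of (13) is positive. Near that point, the terms tend to zero uniformly, whatever $\beta$ is. So $g$ coincides there with the maximum of its first $L$ terms, for some $L$. The same holds for every other such sequence with the same first $L$ terms. This maximum is a polyhedral function with rational coefficients.

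There are countably many such polyhedral functions. Thus, as long as each answer comes from one of them, the estimator can ask only countably many different questions. Fix $\theta$ different from the second coordinates of all these questions. By induction, for every $\beta$, no question lies on the line $z=\theta$. Consequently, each output $v_m$ is unchanged if $\beta$ is modified beyond a sufficiently large index.

Define $\mathrm P_J$ by

$$\beta_n=-\tfrac13+\sum_{j\in J,\ l_j\le n}4^{-j}.$$

Then, (i) and (ii) hold. We choose the $l_j$ inductively. Given $l_1,\dots,l_{j-1}$, the finitely many programs $\mathrm P_{J'}$ with $J'\subset\{1,\dots,j-1\}$ are defined, and they have exact penalty parameters. Choose $m_j\ge j$ with $2^{1-m_j}<4^{-j}$, such that (2) holds at $m_j$ for all of them. Choose $l_j>l_{j-1}$ so large that these outputs are unchanged when $\beta$ is modified at indices $n\ge l_j$.

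For $j\in J$, the output $v_{m_j}$ on $\mathrm P_J$ equals that on $\mathrm P_{J'}$, where $J'=J\cap\{1,\dots,j-1\}$. Therefore,

$$\alpha_J-v_{m_j}\ge4^{-j}-2^{-m_j}>2^{-m_j},$$

which proves (iii). □

**Remark 2.2.** Stability cannot simply be omitted from Theorem 2.2. On programs with a unique solution, the method of Ref. 1 converges, by Theorem 2.1 of that paper. By Lemma 2.4, this class has no estimator.

We shall use three elementary facts.

First, a convex function can be minimized to a prescribed accuracy by finitely many questions on the ball $B_m=\{x:\|x\|\le m\}$, or on its section by a subspace. The cutting-plane method (Ref. 14) does this.

Second, the relation $x\in S$ is Borel in $(\mathrm P,x)$. Indeed, it means that $\Phi(x)=0$ and that, for each $j$, no point of $C\cap B_j$ has value at most $f(x)-1/j$. By compactness, each of the latter conditions is open.

Third, let $(\bar x,\bar t)$ solve $\mathrm P^\Gamma$. Since $\Gamma$ is locally Lipschitzian and increasing in $v$, there is $L\ge1$ such that, on the unit ball around $(\bar x,\bar t)$,

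$$\Gamma(f(x),t)\ge\min\Gamma(\alpha,\cdot)-L(\alpha-f(x))^+. \tag{14}$$

**Theorem 2.3.** There are two classes satisfying (H1) and (H2), each having an estimator, whose union has none. On this union, some method converges to an optimal solution with probability at least 1/2 on each program. Hence, "greater than 1/2" cannot be replaced by "at least 1/2" in Theorem 2.2.

**Proof.** Let $\mathcal P'$ consist of the programs having an exact penalty parameter. Let $\mathcal P''$ consist of those for which $\alpha$ is also the minimum, attained, of $f$ on the hyperplane $H$ where the first coordinate vanishes. Both classes are projections of Borel sets.

The class $\mathcal P''$ is stable, because $\Gamma$ is increasing in $v$. For $\mathcal P'$, (14) shows that $(\bar x,\bar t)$ minimizes $\Gamma(f(x),t)+L\hat k\Phi(x)$ locally, hence globally. So $\mathcal P'$ is stable too.

Estimators are obtained by computing, to within $2^{-m}$, the minimum of $F_m$ on $B_m$ and the minimum of $f$ on $H\cap B_m$, respectively. Choosing between them by one toss, and running Algorithm B, gives the announced method.

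An estimator for the union would satisfy the hypothesis of Lemma 2.4. It would then fail on $\mathrm P_J$, with $J=\{1,2,\dots\}$. But this program has value 0 and belongs to $\mathcal P''$. □

Next, we determine which hypotheses on the penalty gap suffice. Let $\Omega$ be a nonempty analytic set of positive nonincreasing sequences $\omega$ tending to 0. Let $\mathcal P(\Omega)$ be the class of programs for which there exist $\bar x\in S$, $\omega\in\Omega$, and $c\ge1$ such that

$$f(x)+ck\Phi(x)\ge\alpha-c\,\omega(k),\qquad \|x-\bar x\|\le1,\quad k=1,2,\dots. \tag{15}$$

**Theorem 2.4.** The class $\mathcal P(\Omega)$ satisfies the equivalent statements of Theorem 2.2 if and only if there is one sequence of positive integers $\{l_j\}$ such that

$$\sum_j\sqrt{\omega(l_j)}<+\infty,\qquad\forall\omega\in\Omega. \tag{16}$$

**Proof.** The class is analytic, being the projection of an analytic set. It is stable by (14).

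(a) Assume (16), and set $q_m=\max\{l_j:j\le4^m\}$. By monotonicity, $\omega(q_m)=O(16^{-m})$ for each $\omega\in\Omega$. By convexity, (15) extends to all $x$, with $c\,\omega(k)$ multiplied by $\max(1,\|x-\bar x\|)$. Hence, for large $m$,

$$\alpha\ge\min_{B_m}F_{mq_m}\ge\alpha-O(m16^{-m}).$$

Computing this minimum to within $2^{-m-1}$ gives an estimator.

(b) Suppose that an estimator exists. Since $\mathcal P(\Omega)$ contains all programs with an exact penalty parameter, Lemma 2.4 provides a sequence $\{l_j\}$. Let $\omega\in\Omega$, and suppose that

$$J=\{j:\omega(l_j)\ge4^{-j}\}$$

is infinite. Given $k$, let $i$ be the least element of $J$ with $l_i>k$. On $\mathrm P_J$, we have

$$\alpha_J-F_k\le2\cdot4^{-i}\le2\omega(l_i)\le2\omega(k).$$

Thus, $\mathrm P_J\in\mathcal P(\Omega)$, although the estimator fails on it. So $J$ is finite, and (16) follows. □

Condition (16) has the form of conditions (29)–(30) of Ref. 1. It holds for every countable $\Omega$, and fails for the set of all positive nonincreasing sequences tending to 0.

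Hypotheses of a different kind may nevertheless allow arbitrarily slow decay. Following Rockafellar (Ref. 15), a convex function is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the whole line through that segment. Affine, convex quadratic, convex real-analytic, and strictly convex functions have this property. The next proof uses facial reduction (Ref. 16).

**Theorem 2.5.** The class $\mathcal F$ of all solvable programs with faithfully convex constraints and arbitrary convex objective has an estimator. With this estimator, Algorithm B converges to an optimal solution on every program of $\mathcal F$.

**Proof.** (a) Let $E$ be an affine set, and suppose that $\sum_{i\in J}\lambda_ig_i\ge0$ on $E$, with all $\lambda_i>0$. Then,

$$E'=\{x\in E:g_i(x)\le0,\ i\in J\}$$

is an affine set, on which these $g_i$ vanish. Indeed, they vanish on the convex set $E'$, hence on every line through two of its points.

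(b) Start with $E=\mathbb R^N$. If the constraints not yet used have no common strictly feasible point in $E$, some nonzero nonnegative combination of them is nonnegative on $E$ (Ref. 17, Theorem 21.1). Mark the constraints with positive coefficient as used, replace $E$ by $E'$, and repeat.

This gives a partition $J_1,\dots,J_p,J_*$ of $\{1,\dots,r\}$, with $J_*$ possibly empty. It also gives points $\bar x\in S$ and $\tilde x$, subspaces $\mathbb R^N=L_0\supset\cdots\supset L_p$, and multipliers $\lambda_i$. For a large integer $R$, we have $\bar x,\tilde x\in B_R$, $\lambda_i\in[1/R,R]$, and, for $s=1,\dots,p$:

(F1) $\sum_{i\in J_s}\lambda_ig_i\ge0$ on $\bar x+L_{s-1}$, and $g_i=0$ on $\bar x+L_s$ for $i\in J_s$;

(F2) $\max_{i\in J_s}g_i(\bar x+e)\ge1/R$, for every unit vector $e\in L_{s-1}\cap L_s^\perp$;

(F3) $\tilde x\in\bar x+L_p$, and $g_i(\tilde x)\le-1/R$ for $i\in J_*$.

For a fixed partition and a fixed $R$, let $\mathcal G$ be the set of programs of $\mathcal F_N$ admitting such data. Countably many sets $\mathcal G$ cover $\mathcal F_N$.

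(c) Let $\mathrm P^j\in\mathcal G$ converge to $\mathrm P\in\mathcal F_N$. Along a subsequence, the associated points, subspaces, and multipliers converge. Their limits satisfy (F1)–(F3) for P, and $\bar x\in C$.

By (a), the set $\{x\in\bar x+L_{s-1}:g_i(x)\le0,\ i\in J_s\}$ is affine. It contains $\bar x+L_s$, and equals it by (F2). Hence, $C\subset\bar x+L_p$.

For $x\in C$ and $0<\tau<1$, the point $x_\tau=(1-\tau)x+\tau\tilde x$ strictly satisfies the constraints in $J_*$. Its projection on $\bar x^j+L_p^j$ tends to $x_\tau$, and is feasible for $\mathrm P^j$ when $j$ is large. Since $\bar x^j$ solves $\mathrm P^j$, we obtain $f(\bar x)\le f(x_\tau)$. Letting $\tau\to0$ shows that $\bar x\in S$. Thus, $\mathrm P\in\mathcal G$, and the optimal values converge along the subsequence.

This argument applies to every subsequence. So $\mathcal G$ is closed in $\mathcal F_N$, and $\alpha$ is continuous on it.

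(d) Take the inquiry that enumerates $\mathbb Q^N$. Convergence of finite convex functions on a dense set is uniform on compact sets (Ref. 17, Theorem 10.8), so $a\mapsto\mathrm P_a$ is continuous. By (c), $X$ is small. Lemma 2.1 and Theorem 2.1 complete the proof. □

## 3. Computational Efficiency

**3.1.** Once the estimates are available, Algorithm B adds one comparison to each proximal trial. Counting doublings and halvings shows that $x_n$ is reached after at most $2n+\log_2k_{n-1}$ trials.

Control of the penalty parameter is classical; see Ref. 18 and Algorithm A1 of Ref. 1. The latter requires regularity, and either compactness of $C$ or an initial parameter making the penalized function inf-compact. Remarks 2.4 and 2.6 of Ref. 1 raise the problems of finding that parameter and of comparing the final one with the multipliers.

Suppose only that a Kuhn–Tucker vector $u$ exists, and use the first estimator in the proof of Theorem 2.3. Then, no initial parameter is needed, and Theorem 2.1 gives $k_n<2(\|u\|_\infty+1)$ for large $n$.

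**3.2.** Estimators are explicit in several other cases.

If $\alpha$ is known, take $v_m=\alpha$.

Suppose that $d(x,C)\le c\,\Phi(x)^\gamma$ on the unit ball around a solution, with unknown $c$ and $\gamma\in(0,1]$. Since $\Phi^\gamma\le k\Phi+k^{-\gamma}$, condition (15) holds with $\omega(k)=k^{-\gamma}$. Theorem 2.4 then applies with $l_j=2^j$.

Suppose that $C$ has an interior point, even if Slater's condition fails. Let $v_m$ be the least value of $f$ at the feasible points of $4^{-m}\mathbb Z^N\cap B_m$, or 0 if there are none. Shrinking a ball of $C$ toward a solution gives $v_m-\alpha=O(4^{-m})$.

**3.3.** Theorem 2.2 concerns the information needed for convergence, and not its cost. The estimators of Theorems 2.2 and 2.5 come from Lemma 2.1, and we do not show that they are computable or efficient. In particular, Algorithm B may be much slower than the method from which its rule is derived.

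The equivalence also does not cover classes that fail to be stable, such as those with only linear objectives. Nor does it cover questions drawn exactly from a continuous distribution.

Within these limits, a convergence theorem for any method yields one for the penalty-proximal method on the same class. By Theorem 2.3, the rule must depend on the class: two sufficient hypotheses may each admit a convergent deterministic method, while no single deterministic method converges under both.
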